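# Order of convergence versus noise for a family of third order methods and its multipoint extensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When function values carry small independent errors, the third order family of Kou, Li and Wang averages them, and it does so best for $\theta=\pm\sqrt2$. We determine how far this effect extends to methods using one derivative and $m$ function values. Among constant coefficient methods of order $p\le m+1$ in Banach spaces, the infimum of the variance factor is $1/(m-d_p)$, where $d_p=0$ for $p\le4$, $d_5=1$, and $d_p=\lfloor (p-1)/2\rfloor$ for $p\ge6$. We also find the exact asymptotic minimax error over all algorithms for $C^p$ equations in $\ell^2$. Here the initial Newton step has length at most $\varepsilon\to0$, and the noise is sub-Gaussian of size $\sigma=\varepsilon^q$ with $p-1<q<p$. For $p\ge6$ and $m\ge2p$, the minimax mean square error is $(1+o(1))\,\sigma^2/(m+3-\lceil2\sqrt p\,\rceil)$.

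**AMS (MOS) Subject Classification Codes:** 65J15, 65H10, 65G50, 62C20

**Key Words:** Family of third order methods, frozen derivative, Banach space, local convergence, noisy evaluations, minimax error.

## 1. Introduction

Let $\mathcal F$ be a smooth operator between real Banach spaces $\mathbf X$ and $\mathbf Y$, and let $x^\star$ be a simple solution of

$$\mathcal F(x)=0. \tag{1.1}$$

For each real $\theta\neq0$, Kou, Li and Wang [12] proposed the third order method

$$\begin{aligned} y_n&=x_n-\theta\mathcal F'(x_n)^{-1}\mathcal F(x_n),\\ x_{n+1}&=x_n-\theta^{-2}\mathcal F'(x_n)^{-1}\big[(\theta^2+\theta-1)\mathcal F(x_n)+\mathcal F(y_n)\big]. \end{aligned}\tag{1.2}$$

Its semilocal convergence was studied by Ezquerro and Hernández [8] for $0<\theta\le1$, and by Chun, Stănică and Neta [6]. Argyros and Khattri [1] gave a local analysis, under conditions that favour $\theta$ near $1$. Since all members have the same order and cost, one may ask what is gained by taking $\theta\ne1$.

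An answer appears when the values of $\mathcal F$ are noisy. The two evaluation errors enter $x_{n+1}$ with weights $1-\theta^{-2}$ and $\theta^{-2}$. For $\theta=\pm\sqrt2$ both weights equal $1/2$. The second evaluation then raises the order and also halves the variance. This suggests our question:

*With one derivative and $m$ noisy function values, how many of the values must be lost to averaging in order to reach accuracy of order $p$?*

The obvious method makes $p-2$ simplified Newton steps and averages the remaining evaluations, so it loses $p-2$. We show that the least loss for constant coefficient methods is

$$d_2=d_3=d_4=0,\qquad d_5=1,\qquad d_p=\lfloor (p-1)/2\rfloor\quad(p\ge6).$$

For arbitrary algorithms in $\ell^2$, with $m\ge2p$ and in the small noise regime of the abstract, it is

$$d_p^*=d_p\quad(p\le5),\qquad d_p^*=\lceil2\sqrt p\,\rceil-3\quad(p\ge6).$$

Thus the perfect averaging in (1.2) persists to order four and no further. Constant coefficients first cease to be optimal at $p=9$.

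Bounded evaluation errors in Newton-like methods are treated in [5, 16], and order bounds for exact evaluations in [4]. Averaging is optimal in stochastic approximation as the number of evaluations tends to infinity [15], but that limit does not detect a finite loss. The closest earlier work is the implicit gradient transport of Arnold et al. [2], analysed beyond quadratic problems in [7]. Lemma 2 below uses their step, and it supplies our upper bound $d_p$ for $p\ge6$. To our knowledge, the lower bounds, the optimal choices for $p=3,4,5$, and the algorithm with loss about $2\sqrt p$ are new.

We also borrow some standard tools: counting sign changes [9], difference quotients for derivative products [11], the sum of squares argument for Runge–Kutta weights [10], and chain operators in hidden directions [3, 13].

Section 2 treats constant coefficient methods and Section 3 treats arbitrary algorithms. Section 4 contains examples.

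## 2. Local Convergence

Let $x$ be the current iterate, with $\mathcal F'(x)$ invertible, and put

$$G(h)=h-\mathcal F'(x)^{-1}\mathcal F(x+h).$$

Then $G'(0)=0$. A noisy value of $\mathcal F(x+h_i)$ is equivalent to a *reply* $g_i=G(h_i)+\xi_i$. Fix an integer $p\ge2$ and $M>0$. We use the following conditions (**C**).

- **C₁:** $G$ is $C^p$ on the closed unit ball, $G'(0)=0$, and $\|G^{(j)}\|\le M$ there for $2\le j\le p$.
- **C₂:** $\|G(0)\|\le\varepsilon$.
- **C₃:** $\|\xi_i\|\le\omega$ for each $i$.
- **C₄:** $\mathbf X$ is a Hilbert space, and the $\xi_i$ are independent and identically distributed, with $\mathbb E\xi_i=0$, $\mathbb E\|\xi_i\|^2\le\sigma^2$ and $\mathbb E\exp(\|\xi_i\|^2/(4\sigma^2))\le2$.

Conditions C₁ and C₂ are always assumed, and $\varepsilon,\omega$ are small. Constants in $O(\cdot)$ depend only on $p,m,M$ and the fixed parameters of a method. Since $\|G'(h)\|\le M\|h\|$, the map $G$ has a unique fixed point $h^\star$ with $\|h^\star\|\le2\varepsilon$, and $x+h^\star$ solves (1.1).

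A *constant coefficient method* computes the new iterate $x+\hat h$ by

$$h_i=\sum_{j<i}\alpha_{ij}g_j\quad(1\le i\le m),\qquad \hat h=\sum_{i=1}^m\beta_ig_i . \tag{2.1}$$

The vector $h_i-g_i$ is the computed correction $\mathcal F'(x)^{-1}\mathcal F(x+h_i)$. So (2.1) describes exactly the methods in which every point is $x$ plus a fixed linear combination of earlier corrections. Method (1.2) becomes

$$h_1=0,\qquad h_2=\theta g_1,\qquad \hat h=(1-\theta^{-2})g_1+\theta^{-2}g_2 . \tag{2.2}$$

We say that (2.1) has *order $p$* if, without noise, $\hat h-h^\star=O(\varepsilon^p)$ under C₁ and C₂ in every Banach space. Under C₃, noise moves each $h_i$ by $O(\omega)$ within a ball on which $G'=O(\varepsilon+\omega)$. Hence a method of order $p$ satisfies

$$\hat h-h^\star=\sum\beta_i\xi_i+O\big(\varepsilon^p+\omega(\varepsilon+\omega)\big). \tag{2.3}$$

Under C₄ the sum has mean square $V\,\mathbb E\|\xi_1\|^2$, where $V=\sum\beta_i^2$. We call $V$ the *variance factor*.

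The first lemma extends (1.2) to any number of nodes. Fix distinct reals $s_0=0,s_1,s_2,\dots$, none equal to $1$. Let $b-h^\star=O(\rho)$ with $0<\rho\le\varepsilon$, and put $B=G'(b)$. For vectors $v_i$ define the curves

$$\gamma_j(s)=b+\sum_{i=1}^jv_i\prod_{l<i}\frac{s-s_l}{1-s_l}.$$

Notice that $\gamma_j(s_i)=\gamma_i(s_i)$ for $i\le j$. Let $H_j$ be the polynomial of degree at most $j+1$ such that

$$H_j(s_i)=G(\gamma_i(s_i))\quad(0\le i\le j),\qquad H_j'(0)=B\gamma_j'(0).$$

**Lemma 1.** *Let $0\le J\le p-2$, and suppose that*

$$v_{j+1}=(I-B)^{-1}\big(H_j(1)-\gamma_j(1)\big)+O(\rho^{j+2})\qquad(0\le j<J). \tag{2.4}$$

*Then the following hold for $0\le j\le J$.*

*(a) $\gamma_j(1)-h^\star=O(\rho^{j+1})$.*

*(b) For $1\le D\le p-1$, the map $G\circ\gamma_j$ is a polynomial of degree at most $D$ plus a remainder. The values of the remainder on bounded intervals, and its derivative at $0$, are $O(\rho^{D+1})$.*

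*(c) $H_j(1)=G(\gamma_j(1))+O(\rho^{j+2})$.*

*Proof.* Statement (a) holds for $j=0$. Suppose it holds up to $j$. Then $v_i=\gamma_i(1)-\gamma_{i-1}(1)=O(\rho^i)$ for $i\le j$.

Expand $G$ at $b$ to order $D$ and substitute $\gamma_j$. A term containing $v_{i_1},\dots,v_{i_l}$ has degree at most $w=i_1+\dots+i_l$ in $s$, and its coefficients are $O(\rho^w)$. The Taylor remainder is $O(\rho^{D+1})$ and has zero derivative at $s=0$. Keeping the terms with $w\le D$ gives (b). Taking $D=j+1$ and interpolating gives (c).

Since $G'=B+O(\rho)$ between $\gamma_j(1)$ and $h^\star$, it follows that

$$H_j(1)-\gamma_j(1)=(I-B)(h^\star-\gamma_j(1))+O(\rho^{j+2}).$$

If $j<J$, then (2.4) gives (a) for $j+1$. □

**Lemma 2.** *Let $a>0$ be fixed, $\varepsilon^p\le\tau\le\varepsilon^{p-1}$, and $p/2\le r\le p-1$. Suppose that*

$$z-h^\star=O(\varepsilon^r),\qquad \bar g=G(z)+\zeta+O(\tau),\qquad \zeta=O(\varepsilon^{p-1}).$$

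*Let $g=G(y)+\xi$ be a reply at $y=\bar g+a(\bar g-z)$, with $\xi=O(\varepsilon^{p-1})$. Then the same relations hold for*

$$z'=\bar g,\qquad \bar g'=\frac{a\bar g+g}{a+1},\qquad \zeta'=\frac{a\zeta+\xi}{a+1},\qquad r'=\min(r+1,p-1).$$

*If $r=p-1$, then $\bar g-h^\star=\zeta+O(\tau)$.*

*Proof.* We have $G(z)-h^\star=O(\varepsilon^{r+1})$. This gives the estimate for $z'$ and the last assertion. Also $z'=(az+y)/(a+1)$ and $y-z=O(\varepsilon^r)$. Taylor's formula gives $(aG(z)+G(y))/(a+1)=G(z')+O(\varepsilon^{2r})$, and $\varepsilon^{2r}\le\tau$. □

We call this a *transport step*. When repeating it, we increase $a$ by one each time. Equal weights on $a$ replies then become equal weights on $a+1$ replies.

For the lower bounds, define the *mass* of a set $S$ of indices to be $\sum_{i\in S}\beta_i$. Call $S$ *null* if its mass is at most $0$. If $\sum\beta_i=1$ and $S$ is null, the Cauchy–Schwarz inequality on the complement of $S$ gives

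$$\sum\beta_i^2\ge\frac1{m-|S|}. \tag{2.5}$$

**Lemma 3.** *Let $D$ be an integer, and let $\beta_i,L_i,t_i$ be finitely many reals.*

*(a) Suppose $\sum\beta_iL_i^j=0$ for $2\le j\le D$. Then either every set $\{i:L_i=c\}$ with $c\ne0$ has mass zero, or $\{i:L_i\neq0\}$ contains a null set with at least $D-1$ elements.*

*(b) Suppose $\sum\beta_it_i^j=1$ for $j=0$ and for $2\le j\le D$. Then either every set $\{i:t_i=c\}$ with $c\ne1$ has mass zero, or there is a null set with at least $D-3$ elements.*

*(c) Suppose that, along a sequence, each $\beta_i$ converges in $\mathbb R$, each $L_i$ converges in $[-\infty,\infty]$, and $\sum\beta_iL_i^j\to0$ for $2\le j\le D$. Compute masses with the limiting weights. Then $E=\{i:L_i\not\to0\}$ either has mass zero or contains a null set with at least $D-1$ elements.*

*Proof.* For $y\ne0$ let $W(y)$ be the mass of $\{i:L_i/y>1\}$. The step function $W$ vanishes almost everywhere exactly when all nonzero level sets of $L$ have mass zero. For a polynomial $P$ with $P(0)=0$,

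$$\sum\beta_iP(L_i)=\int\operatorname{sgn}(y)P'(y)W(y)\,dy. \tag{2.6}$$

We first show that $s$ sign changes of $W$ give a null subset of $\{L\ne0\}$ with at least $s$ elements. Choose $y_0<\dots<y_s$, different from $0$ and from all $L_i$, at which $W$ alternates strictly in sign.

Take the least positive $y_j$ with $W(y_j)<0$, if there is one. The set $\{L>y_j\}$ is null. There is an $L_i$ between any two consecutive points of $y_j,\dots,y_s$, and another beyond $y_s$. So this set has at least one element for each of $y_j,\dots,y_s$. Do the same on the negative half-line and take the union. The points not accounted for are consecutive and have $W>0$, so there is at most one of them. This proves the claim.

(a) By (2.6), $W$ is orthogonal with weight $|y|$ to all polynomials of degree at most $D-2$. Hence it vanishes or has at least $D-1$ sign changes.

(b) Put $L_i=t_i-1$, and take $P'(y)=y^{j+1}(y+1)$ with $P(0)=0$ and $0\le j\le D-3$. The polynomial $P(t-1)$ has no linear term in $t$, so the left side of (2.6) equals $P(0)=0$. Hence $(y+1)W$ vanishes or has at least $D-2$ sign changes. In the second case $W$ has at least $D-3$.

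(c) We use induction on $|E|$. The cases $E=\emptyset$ and $D\le1$ are trivial. Otherwise, pass to a subsequence on which each $L_i/\max_l|L_l|$ converges, and apply (a) to the limits. Either we are done, or the nonempty set $E'\subset E$ where these limits are nonzero has mass zero.

In the latter case delete $E'$, and multiply each remaining $\beta_i$ by $\prod_{l\in E'}(1-L_i/L_l)$. The limiting weights do not change. Since the numbers $1/L_l$ are bounded, the hypothesis holds with $D-|E'|$ in place of $D$. Apply the induction hypothesis and adjoin $E'$. □

Both lower bounds use the same test operator. Put $N=p-1$ and give the variable $t_k$ weight $k$. Let $\mathcal M$ be the set of monomials in $t_1,\dots,t_N$ of weight at most $N$, including $1$ but excluding $t_1,\dots,t_N$ themselves. For orthonormal vectors $e_0,u_1,\dots,u_N$, put $\kappa=M/4$ and

$$t_k(h)=\frac{\langle h,u_k\rangle}{\kappa^{k-1}(\varepsilon/2)^k}.$$

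For $\psi\in\operatorname{span}\mathcal M$ define

$$G(h)=\frac\varepsilon2u_1+\kappa\sum_{k=2}^N\langle h,u_1\rangle\langle h,u_{k-1}\rangle u_k+\psi(t(h))\,e_0. \tag{2.7}$$

The quadratic sum has second derivative of norm at most $M/2$. The fixed point satisfies $t(h^\star)=\mathbf 1=(1,\dots,1)$ and $\langle h^\star,e_0\rangle=\psi(\mathbf 1)$.

**Theorem 4.** *Let $p\ge2$. A method (2.1) of order $p$ exists if and only if $m\ge p-1$. In that case the infimum of $V$ over all such methods is $1/(m-d_p)$. It is attained if and only if $p\ne5$.*

*Proof. Constructions.* Let $p\ge6$. Make $d_p$ steps $h\mapsto G(h)$ from $0$. They give $z=h^\star+O(\varepsilon^{\lceil p/2\rceil})$. Let $\bar g$ be a reply at $z$, and spend the remaining evaluations on transport steps, starting with $a=1$. Since $m\ge p-1$, Lemma 2 shows that the final $\bar g$ has order $p$. It gives equal weights to $m-d_p$ replies.

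Let $p\le5$. Use Lemma 1 with $b=0$, $B=0$, $\rho=\varepsilon$, $J=p-2$, and no error term in (2.4). This takes $p-1$ evaluations. The weights of the replies in $\bar g=H_J(1)$ are determined by

$$\sum_{i=0}^{p-2}\beta_{i+1}s_i^j=1\qquad(j=0\text{ and }2\le j\le p-1).$$

We choose the nodes as follows.

- For $p=2$ the single weight is $1$.
- For $p=3$ take $s_1=\sqrt2$. Both weights are $1/2$.
- For $p=4$ let $c\in(0,1)$ solve $c^3-9c+6=0$, and take $s_{1,2}=(c\pm\sqrt{6-c^2})/2\approx1.526,\,-0.820$. Then $s_1^2+s_2^2=s_1^3+s_2^3=3$, so all weights are $1/3$.
- For $p=5$ add the node $s_3=T$. Its weight is $(1-s_1)(1-s_2)/\big(T^2(T-s_1)(T-s_2)\big)=O(T^{-4})$. Hence the other three weights tend to $1/3$ as $T\to\infty$.

Spend any further evaluations on transport steps from $z=\gamma_J(1)$, starting with $a=p-1-d_p$. This gives the stated variance factors, as a limit when $p=5$.

*Lower bound.* Apply a method of order $p$ to (2.7) without noise, and write $t(i)=t(h_i)$. Then

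$$t_1(i)=\sum_{j<i}\alpha_{ij},\qquad t_k(i)=\sum_{j<i}\alpha_{ij}t_1(j)t_{k-1}(j). \tag{2.8}$$

These numbers do not depend on $\varepsilon$ or $\psi$, and $t_k(i)=0$ for $i\le k$. We claim that

$$\sum_i\beta_i\,\mu(t(i))=1\qquad(\mu\in\mathcal M). \tag{2.9}$$

For $\mu=1$ this follows from the $u_1$ coordinate of $\hat h-h^\star$. For $\mu$ of weight $w\ge2$, take $\psi=c\,\varepsilon^w\mu$, with a constant $c>0$ small enough for C₁. The $e_0$ coordinate then gives (2.9), because $w<p$.

If $N\ge2$, the choice $\mu=t_1t_{N-1}$ shows that $m\ge N$. For $p\le4$, the bound $V\ge1/m$ follows from $\sum\beta_i=1$.

Let $p\ge5$ and $n=\lfloor N/2\rfloor$. Regard $1,t_1,\dots,t_n$ as vectors in $\mathbb R^m$. Each $t_k$ here is nonzero, since $\sum\beta_it_k(i)^2=1$. By (2.8), the first nonzero entries of these vectors occur at strictly increasing positions. Hence the vectors are linearly independent.

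By (2.9), the form $Q(f)=\sum\beta_if_i^2$ vanishes on the $(n-1)$-dimensional space of vectors $\sum_{k=1}^n c_kt_k$ with $\sum c_k=0$. A vector in this space which vanishes wherever $\beta_i\le0$ must therefore be zero. So at least $n-1$ weights are nonpositive. By (2.5), this proves the bound for $p=5$.

We also have the following implication:

(∗) If $\beta_i=0$ whenever $t_1(i)\ne1$, then at least $n$ weights are nonpositive.

Indeed, in that case $\sum\beta_it_k(i)=\sum\beta_it_1(i)t_k(i)=1$ for $k\le n$. The vector $1$ can then be included in the preceding argument.

Let $p\ge6$, and suppose that no null set has $n$ or more elements. Then exactly $n-1$ weights are nonpositive, and each positive weight exceeds the absolute value of their sum. Since $N-3\ge n$, Lemma 3(b) shows that every set $\{t_1=c\}$ with $c\ne1$ has mass zero. Such a set cannot contain a positive weight, so all its weights vanish. Now (∗) gives a contradiction. Thus (2.5) yields $V\ge1/(m-n)$.

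Finally, let $p=5$ and $V=1/(m-1)$. Equality in (2.5) forces one zero weight and $m-1$ positive weights. By (2.9), the weighted sums of $(t_1^2-1)^2$ and $t_1^2(t_1-1)^2$ vanish. So $t_1(i)=1$ whenever $\beta_i\ne0$. By (∗), two weights are nonpositive, a contradiction. □

## 3. Optimal Error Bounds

Now let $\mathbf X=\ell^2$. An *algorithm* chooses $h_1,\dots,h_m$ in the closed unit ball and then an output $\hat h$. Each choice is an arbitrary measurable, possibly randomized, function of the earlier replies. The algorithm may depend on $p,M,\varepsilon,\sigma$. Define

$$R_m(\varepsilon,\sigma)=\inf_{\text{algorithms}}\ \sup\ \mathbb E\|\hat h-h^\star\|^2,$$

where the supremum is over all operators and noise laws satisfying C₁, C₂ and C₄.

The evaluation points may now depend on $\varepsilon$, so we need a bound that assumes (2.9) only in the limit.

**Lemma 5.** *Let $m\ge p-1$. Consider a sequence of bounded weights $\beta_1,\dots,\beta_m$ and of points $t(1),\dots,t(m)\in\mathbb R^N$, with $t_k(i)=0$ for $i\le k$. If $\sum_i\beta_i\mu(t(i))\to1$ for all $\mu\in\mathcal M$, then*

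$$\liminf\sum\beta_i^2\ge\frac1{m-d_p^*}.$$

*Proof.* Pass to a subsequence realizing the lower limit, on which each $\beta_i$ converges and each $t_k(i)$ converges in $[-\infty,\infty]$. Masses refer to the limiting weights, whose sum is $1$. By (2.5), it suffices to find a null set with at least $d_p^*$ elements. This is trivial for $p\le4$.

Let $p\ge5$, so that $N-3\ge d_p^*$, and suppose there is no such set. Put

$$\Gamma_k=\{i:\ t_j(i)\to1\text{ for all }j\le k\}.$$

We show by induction that $\Gamma_k$ has mass $1$ for $1\le k\le N$.

*The case $k=1$.* Let $E=\{i:|t_1(i)|\to\infty\}$. Choose $\Lambda\to\infty$ with $\Lambda=o(|t_1(i)|)$ for all $i\in E$. Apply Lemma 3(c) with $L_i=t_1(i)/\Lambda$ and $D=N$. Since $N-1\ge d_p^*$, the set $E$ has mass zero.

Next apply the hypothesis to the polynomials

$$t_1^j\prod_{l\in E}\big(1-t_1/t_1(l)\big),\qquad 2\le j\le N-|E|.$$

In the limit, the indices outside $E$ satisfy the assumptions of Lemma 3(b) with $D=N-|E|$. Its second alternative, together with $E$, would give a null set with at least $N-3$ elements. So the first alternative holds, and $\Gamma_1$ has mass $1$.

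*The case $k\ge2$.* The complement of $\Gamma_{k-1}$ has mass zero. It consists of $1,\dots,k-1$ and some number $r$ of further indices $l$. For each such $l$ choose $j(l)\le k-1$ with $t_{j(l)}(l)\not\to1$. Put

$$\varphi(t)=\prod_l\Big(1+\frac{t_{j(l)}-1}{1-t_{j(l)}(l)}\Big),\qquad L(t)=t_k-t_{k-1},\qquad D=\lfloor N/k\rfloor.$$

The polynomial $\varphi$ has bounded coefficients and weight at most $r(k-1)$. It vanishes at the $r$ further points and tends to $1$ at the points indexed by $\Gamma_{k-1}$. The polynomial $L$ vanishes at $\mathbf 1$ and at $t(1),\dots,t(k-1)$.

For $2\le j\le D-r$ we have $\varphi L^j\in\operatorname{span}\mathcal M$. Therefore

$$\sum_{i\in\Gamma_{k-1}}\beta_i\,\varphi(t(i))\,L(t(i))^j\to0 .$$

By Lemma 3(c), the set $\Gamma_{k-1}\setminus\Gamma_k$ either has mass zero or contains a null set with at least $D-r-1$ elements. In the second case, adjoin the complement of $\Gamma_{k-1}$. This gives a null set of size at least

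$$k+D-2=k+\lceil p/k\rceil-3\ge\lceil2\sqrt p\,\rceil-3\ge d_p^*,$$

which was excluded. So $\Gamma_k$ has mass $1$.

Finally, $\Gamma_N$ contains none of $1,\dots,N$. Its complement is thus a null set with at least $N$ elements, a contradiction. □

**Theorem 6.** *Fix $p\ge2$, $M>0$, $m\ge2p$ and $p-1<q<p$. With $\sigma=\varepsilon^q$,*

$$\lim_{\varepsilon\to0}\frac{R_m(\varepsilon,\sigma)}{\sigma^2}=\frac1{m-d_p^*}.$$

*If $p\le8$ or $p=10$, this holds for every $m\ge p-1$.*

*Proof.* Write $\lambda=\log(1/\varepsilon)$.

*Upper bound.* By C₄, condition C₃ holds with $\omega=\sigma\lambda$ outside an event of probability at most $2me^{-\lambda^2/4}=o(\sigma^2)$. Project all evaluation points and the output onto the unit ball. The exceptional event then contributes $o(\sigma^2)$. Off that event, all points below are $O(\varepsilon)$ and the projections are inactive. So we may argue under C₃.

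If $p\le8$ or $p=10$, then $d_p^*=d_p$, and Theorem 4 and (2.3) give the upper bound for $m\ge p-1$. For general $p\ge6$ and $m\ge 2p$, put

$$u=\lceil2\sqrt p\,\rceil,\qquad k=\lceil u/2\rceil,\qquad D=\lfloor u/2\rfloor-1,\qquad\rho=\varepsilon^k .$$

Then $D\ge1$, $k(D+1)=\lfloor u^2/4\rfloor\ge p$, and $(k-1)+(D-1)=d_p^*$. Let $J\ge0$ be the least integer with $k(J+1)\ge p/2$. Then $J\le D$ and $2kJ\le p-1$. Take the nodes $s_i=iT$, where $T>p+1$ is fixed. The algorithm has four steps.

*Step 1.* Make $k-1$ noisy steps $h\mapsto G(h)$ from $0$. They give $b=h^\star+O(\rho)$. Evaluate once at $b$.

*Step 2.* Put $\delta=\sqrt\sigma/\lambda$ and $\eta=\omega/\delta$. Given a vector $v$, evaluate at $b\pm\delta v/\|v\|$, or twice at $b$ if $v=0$. The difference of the replies, multiplied by $\|v\|/(2\delta)$, equals $Bv+O(\eta\|v\|)$. Their mean equals $G(b)+O(\delta^2)$ plus the mean of their errors. Since $\delta^2=o(\sigma)$, these replies remain usable for averaging.

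Construct $\gamma_J$ as in Lemma 1, computing every product with $B$ in this way. At stage $j<J$, evaluate at $\gamma_j(s_j)$ if $j\ge1$, and use one product for $B\gamma_j'(0)$. This gives $H_j(1)-\gamma_j(1)$, a vector of size $O(\rho^{j+1})$, with error $O(\omega+\eta\rho)$. Use $k-1$ more products to apply $I+B+\dots+B^{k-1}$ in place of $(I-B)^{-1}$.

Since $B^k=O(\rho)$, the total error in $v_{j+1}$ is $O(\rho^{j+2}+\omega+\eta\rho)$. When $J\ge1$,

$$\eta=O(\varepsilon^{(p-1)/2})=O(\rho^J),\qquad \omega=O(\varepsilon^{p-1})=O(\rho^{J+1}).$$

Hence (2.4) holds at every stage. We now have $a=2kJ+1\le p$ replies at or near $b$. Their mean is $G(b)+O(\delta^2)$ plus the mean of their errors.

*Step 3.* Evaluate at those points $\gamma_J(s_i)$, $1\le i\le D-1$, which have not yet been used, and at $\gamma_J(a+1)$. Interpolate the replies at the $D+1$ nodes

$$0,\quad a+1,\quad T,\ \dots,\ (D-1)T,$$

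using the mean from Step 2 at the node $0$. Let $\bar g$ be the value of the interpolating polynomial at $1$, and put $z=\gamma_J(1)$. By Lemma 1(a) and (b),

$$z-h^\star=O(\varepsilon^{\lceil p/2\rceil}),\qquad \bar g=G(z)+\zeta+O(\tau),\qquad\tau=\varepsilon^p+\delta^2=o(\sigma).$$

Here $\zeta$ is a linear combination of the errors with deterministic coefficients. As $T\to\infty$, the Lagrange weights at $0$ and $a+1$ tend to $a/(a+1)$ and $1/(a+1)$, and the others are $O(T^{-2})$. So the coefficients of $\zeta$ tend to equal weights on $a+1$ errors.

*Step 4.* Spend the remaining evaluations on transport steps, starting with the parameter $a+1$, and output the final $\bar g$.

Steps 1–3 use $d_p^*+a+1$ evaluations, and Lemma 2 needs at most $p/2-1$ more to reach $r=p-1$. Since $d_p^*\le2\sqrt p-2\le p/2$, the budget $m\ge2p$ suffices. We obtain

$$\hat h-h^\star=\sum\beta_i(T)\,\xi_i+o(\sigma),\qquad \lim_{T\to\infty}\sum\beta_i(T)^2=\frac1{m-d_p^*}.$$

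Letting $\varepsilon\to0$ and then $T\to\infty$ proves the upper bound.

*Lower bound.* Let $m\ge p-1$. Fix $\varepsilon$ and an algorithm. We may assume $\|\hat h\|\le1$. We shall average over a random operator, so we may also condition on the algorithm's own randomness.

Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$. Use (2.7), with a uniformly random orthonormal frame $u_1,\dots,u_N$ in the span of $e_1,\dots,e_\nu$, where $\nu\ge2N$. Take

$$\psi=\lambda\sigma\sum_{\mu\in\mathcal M}Z_\mu\,\mu,\qquad \xi_i=\sigma\sqrt{1-\varepsilon}\,Z_{i0}\,e_0+\sigma\sqrt{\varepsilon/\nu}\,\sum_{j=1}^\nu Z_{ij}e_j,$$

where all the $Z$'s are independent standard normal variables. By Jensen's inequality the noise satisfies C₄.

We first show that, for large $\nu$, the event

$$|\langle h_i,u_k\rangle|\le\varepsilon^{N+1}\quad\text{whenever } i\le k\le N \tag{3.1}$$

has probability at least $1-\varepsilon$. Fix $\psi$, and let $\mathbb P$ be the joint law of the frame and the replies. Let $\mathbb Q$ be the law obtained when $G(h_i)$ in the $i$th reply is replaced by $G(\Pi_ih_i)$. Here $\Pi_i$ is the orthogonal projection onto the span of the $u_k$ with $k<i$.

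Under $\mathbb Q$, the first $i-1$ replies involve only $u_1,\dots,u_{i-1}$. Given these vectors and replies, each $u_k$ with $k\ge i$ is uniform on the unit sphere of a subspace of dimension at least $\nu/2$. Comparing even moments with those of a normal variable gives

$$\mathbb E_{\mathbb Q}\exp\big(\nu\langle h_i,u_k\rangle^2/8\big)\le\sqrt2 .$$

Let $K_i$ be the relative entropy of $\mathbb P$ with respect to $\mathbb Q$, restricted to the frame and the first $i$ replies. Then $K_0=0$. For functions $f$ of the frame and the first $i-1$ replies, we have the entropy inequality $\mathbb E_{\mathbb P}f\le K_{i-1}+\log\mathbb E_{\mathbb Q}e^f$. It gives

$$\nu\,\mathbb E_{\mathbb P}\langle h_i,u_k\rangle^2\le8K_{i-1}+3\qquad(k\ge i).$$

The map $G$ is a Lipschitz function of the $N$ coordinates $\langle h,u_k\rangle$ on the unit ball. So the chain rule and the entropy formula for a Gaussian shift give

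$$K_i\le K_{i-1}+C\,\nu\sum_{k\ge i}\mathbb E_{\mathbb P}\langle h_i,u_k\rangle^2,$$

with $C$ independent of $\nu$. By induction, every $K_i$ is bounded independently of $\nu$. Hence the probability of (3.1) tends to $1$ as $\nu\to\infty$. Dominated convergence gives the same conclusion for random $\psi$, and we fix $\nu$ accordingly.

Now condition on the frame and all replies. The points $h_i$ are functions of earlier replies, and the likelihood depends on $\psi$ only through the $e_0$ coordinates. The posterior of $(Z_\mu)$ is therefore that of Gaussian linear regression at the points $t(h_i)$. The posterior variance of $\psi(\mathbf 1)$ is the least mean square error of a linear predictor. It equals $\sigma^2\Theta$, where

$$\Theta=\min_\beta\Big[(1-\varepsilon)\sum_i\beta_i^2+\lambda^2\sum_{\mu\in\mathcal M}\Big(1-\sum_i\beta_i\mu(t(h_i))\Big)^2\Big].$$

We claim that $\Theta\ge1/(m-d_p^*)-o(1)$, uniformly over points satisfying (3.1). Along any sequence $\varepsilon\to0$ with $\Theta$ bounded, the minimizing weights are bounded and all the residuals tend to zero. Replacing $t_k(h_i)$ by $0$ for $i\le k$ changes each $\mu(t(h_i))$ by $O(\varepsilon)$, by (3.1) and $\|h_i\|\le1$. Lemma 5 now proves the claim. Consequently

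$$\mathbb E\big(\langle\hat h,e_0\rangle-\psi(\mathbf 1)\big)^2\ge\frac{(1-o(1))\,\sigma^2}{m-d_p^*}. \tag{3.2}$$

It remains to discard the inadmissible operators. Suppose all $|Z_\mu|\le\lambda$. As a polynomial in the $\langle h,u_k\rangle$, the function $\psi(t(h))$ then has coefficients $O(\lambda^2\varepsilon^{q-N})=o(1)$, constant term $o(\varepsilon)$, and no linear term. So C₁ and C₂ hold for small $\varepsilon$.

The complementary event has probability $O(e^{-\lambda^2/2})$. Since $\|\hat h\|\le1$ and $\psi(\mathbf 1)$ has bounded fourth moment, it contributes $o(\sigma^2)$ to (3.2). Hence the bound (3.2) holds for at least one admissible operator. □

**Remark 7.**

(1) Take $m=2$ and $p=3$. By Theorem 6 and (2.3), a step of (1.2) with $\theta=\pm\sqrt2$, with the projections used above, is asymptotically minimax among all algorithms when $2<q<3$.

(2) Formula (2.3) remains valid if $\mathcal F'(x)$ is replaced by $A$ with $\|I-A^{-1}\mathcal F'(x)\|=O(\omega)$. Indeed, each correction has size $O(\varepsilon+\omega)$, so it changes by $O(\omega(\varepsilon+\omega))$.

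(3) The proof of the minimax lower bound uses spaces of large dimension, and we do not claim it in a fixed dimension. It holds for every $m\ge p-1$. For $p=9$ and $p\ge11$, we have not determined whether it is sharp throughout the range $p-1\le m<2p$.

## 4. Numerical Examples

The following values are obtained directly from the formulas above.

**Example 8.** By (2.2), method (1.2) has $V=\frac12+2\big(\theta^{-2}-\frac12\big)^2$.

| $\theta$ | $1/2$ | $1$ | $1.2$ | $\sqrt2$ | $2$ |
|---|---|---|---|---|---|
| $V$ | $25$ | $1$ | $0.576$ | $0.5$ | $0.625$ |

Every $\theta\in(0,1)$ amplifies the noise, and the Potra–Pták method [14], which has $\theta=1$, passes it on unchanged. In Example 3 of [1] one has $\mathsf L=e$. The condition $\mathsf L|1-\theta|<1$ of that paper then admits $\theta=1.2$ but excludes $\theta=\sqrt2$.

**Example 9.** With $s_1,s_2$ as in the case $p=4$ of Theorem 4, the optimal method with three evaluations is

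$$h_1=0,\quad h_2=s_1g_1,\quad h_3=s_2g_1+\frac{s_2(s_2-s_1)}{s_1^2(1-s_1)}(g_2-g_1),\quad \hat h=\frac{g_1+g_2+g_3}3.$$

It has order four and $V=1/3$. Three simplified Newton steps use the same number of evaluations and have the same order, but they give $V=1$.

**Example 10.** The table lists the number of evaluations lost to averaging. The last row refers to the setting of Theorem 6.

| $p$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 16 | 25 | 100 |
|---|---|---|---|---|---|---|---|---|---|---|
| Iterate, then average | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 14 | 23 | 98 |
| Constant coefficients, $d_p$ | 0 | 0 | 1 | 2 | 3 | 3 | 4 | 7 | 12 | 49 |
| All algorithms, $d_p^*$ | 0 | 0 | 1 | 2 | 3 | 3 | 3 | 5 | 7 | 17 |

## References

[1] I.K. Argyros and S.K. Khattri, *Local convergence for a family of third order methods in Banach spaces*, Punjab Univ. J. Math. **46**(2), (2014) 53–62.

[2] S.M.R. Arnold, P.-A. Manzagol, R. Babanezhad, I. Mitliagkas and N. Le Roux, *Reducing the variance in online optimization by transporting past gradients*, NeurIPS 2019, arXiv:1906.03532.

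[3] Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program. **184**, (2020) 71–120.

[4] R.A. Castro Marín, *Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations*, arXiv:2611.08801, 2026.

[5] E. Cătinaş, *The inexact, inexact perturbed, and quasi-Newton methods are equivalent models*, Math. Comp. **74**, (2005) 291–301.

[6] C. Chun, P. Stănică and B. Neta, *Third-order family of methods in Banach spaces*, Comput. Math. Appl. **61**, (2011) 1665–1675.

[7] A. Cutkosky and H. Mehta, *Momentum improves normalized SGD*, ICML 2020.

[8] J.A. Ezquerro and M.A. Hernández, *An optimization of Chebyshev's method*, J. Complexity **25**, (2009) 343–361.

[9] S. Karlin and W.J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics*, Interscience, New York, 1966.

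[10] J.F.B.M. Kraaijevanger, *Contractivity of Runge–Kutta methods*, BIT **31**, (1991) 482–528.

[11] D.A. Knoll and D.E. Keyes, *Jacobian-free Newton–Krylov methods: a survey of approaches and applications*, J. Comput. Phys. **193**, (2004) 357–397.

[12] J.S. Kou, Y.T. Li and X.H. Wang, *A modification of Newton method with third-order convergence*, Appl. Math. Comput. **181**, (2006) 1106–1111.

[13] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[14] F.A. Potra and V. Pták, *Nondiscrete Induction and Iterative Processes*, Pitman, Boston, 1984.

[15] B.T. Polyak and A.B. Juditsky, *Acceleration of stochastic approximation by averaging*, SIAM J. Control Optim. **30**, (1992) 838–855.

[16] H. Woźniakowski, *Numerical stability for solving nonlinear equations*, Numer. Math. **27**, (1977) 373–390.
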